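\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\d}{\mathrm{d}}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}[2]{\mathsf{KL}(#1\,\|\,#2)}
\newcommand{\law}{\operatorname{law}}
\newcommand{\wt}{\widetilde}
\newcommand{\Rg}{R^{\mathsf{grad}}}
\newcommand{\Rm}{R^{\mathsf{mean}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
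\DeclarePairedDelimiter{\iprod}{\langle}{\rangle}

\title{The Price of Non-Linearity:\\ Tight Step Complexity for Restoration-Degradation Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Daras and Dimakis extended DDIM to non-linear forward processes and proved a polynomial convergence bound for the resulting sampler. Their bound involves a third-order smoothness constant $M$ and an unspecified power of the dimension $d$. We determine, up to a logarithm, how far it can be improved. When the other regularity parameters are constant, reaching KL error $\epsilon$ takes $\wt\Theta(Md^{3/2}/\epsilon)$ steps in the worst case. The stochastic version of the same sampler needs only $O(d/\epsilon)$ steps, whatever $M$ is. A perfect denoiser makes matters worse: restoring with the exact posterior mean raises the complexity to $\wt\Theta(M^2d^{5/2}/\epsilon^{3/2})$. The dependence on $M$ persists when degradation is also exact and the step size is zero. The hard instances perturb the Ornstein-Uhlenbeck process by a small random eigenfunction of the Laplacian, and all their marginals are strongly log-concave.
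\end{abstract}

\section{Introduction}

A step of the DDIM sampler~\cite{ddim} estimates an earlier state of the forward process and then corrupts that estimate again, reusing the noise that explains the current iterate. When the forward drift is linear, this discretizes the probability flow ODE~\cite{song}. Chen, Daras and Dimakis~\cite{cdd} carried the construction over to arbitrary drifts. With step size $h$, their sampler restores over a short \emph{lookback} $\tau=\ell h$ and degrades for time $\tau-h$. They proved that it converges in KL once $1/\ell$ and $\tau$ are inverse polynomially small.

They left two questions about this guarantee. Is their assumption that the Jacobians of the drift and score are $M$-Lipschitz needed? And can the dimension dependence be brought below that of stochastic samplers, as the lack of Brownian noise suggests? For linear drifts, later work has been encouraging: deterministic sampling needs no smoothness assumption and at most nearly linearly many steps~\cite{lwcc}.

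For the restoration-degradation sampler with non-linear drift, we show that the assumption is needed and that the dimension dependence is superlinear.

\begin{theorem}[Informal, see Corollary~\ref{cor:steps}]
Suppose all regularity parameters other than $M$ are constant. With the best choice of $\ell$, the sampler of~\cite{cdd} needs $\wt\Theta(Md^{3/2}/\epsilon)$ steps to guarantee KL error $\epsilon$. If it restores with the exact posterior mean, it needs $\wt\Theta(M^2d^{5/2}/\epsilon^{3/2})$ steps.
\end{theorem}

\noindent With fresh noise added, the same two samplers need only $O(d/\epsilon)$ and $O((d/\epsilon)^{3/2})$ steps, for any $M$. One might blame the gap on the step size or on the crude degradation step. Our second result removes both.

\begin{theorem}[Informal, see Theorem~\ref{thm:ideal}]
Consider DDIM in continuous time, with the exact posterior mean and the exact transition kernel of the forward process. For linear drifts it has no error, at any lookback. For non-linear drifts it can have constant error unless $\tau=\wt O(1/(Md)^2)$.
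\end{theorem}

\paragraph{Roadmap.} Section~\ref{sec:prelim} defines the samplers and Section~\ref{sec:mech} describes the two sources of error. Section~\ref{sec:main} states the results and outlines the proofs. Appendices~\ref{app:wave} and~\ref{app:instance} build the hard instances, Appendices~\ref{app:lower} and~\ref{app:ideal} prove the lower bounds, and Appendix~\ref{app:upper} proves the upper bounds.

\section{Preliminaries}\label{sec:prelim}

An \emph{instance} is a forward process in $\R^d$ together with its initial law:
\[
\d x_t=f_t(x_t)\,\d t+g(t)\,\d W_t,\qquad x_0\sim q,\qquad 0\le t\le1 .
\]
Write $q_t$ for the density of $x_t$ and set
\[
s_t\triangleq\nabla\ln q_t,\qquad \mu_t\triangleq-f_t+\tfrac12g(t)^2s_t,\qquad b_t\triangleq-f_t+g(t)^2s_t .
\]
We use two standard facts, valid under Assumption~\ref{ass} below~\cite{song,hp}. The probability flow ODE $\dot y_r=\mu_{t-r}(y_r)$ transports $q_t$ to $q_{t-r}$. The law of $x_{t-r}$ given $x_t=x$ is that of $Y_r$, where
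\begin{equation}\label{eq:rev}
\d Y_r=b_{t-r}(Y_r)\,\d r+g(t-r)\,\d W_r,\qquad Y_0=x .
\end{equation}
Conditional expectations always refer to this version.

\paragraph{The samplers.} Fix integers $N$ and $1\le\ell\le N/2$, and let $h=1/N$ and $\tau=\ell h$. We study two restoration operators:
\[
\Rg_t(x)\triangleq x+\tau b_t(x),\qquad \Rm_t(x)\triangleq\E[x_{t-\tau}\mid x_t=x].
\]
The first is the gradient step of~\cite{cdd}. The second is the denoiser that this step is meant to approximate.

Draw $\wt x_N\sim q_1$. For $k=N,\dots,\ell$, let $t=kh$, $x=\wt x_k$ and $z=R_t(x)$. Solve $x=z+\tau f_{t-\tau}(z)+g(t-\tau)\sqrt\tau\,\xi$ for $\xi$, and set
\[
\wt x_{k-1}=z+(\tau-h)f_{t-\tau}(z)+g(t-\tau)\sqrt{\tau-h}\;\xi .
\]
Eliminating $\xi$ gives $\wt x_{k-1}=S_k(\wt x_k)$, where
\begin{equation}\label{eq:step}
S_k(x)=x+h\Bigl(\theta\,\frac{z-x}{\tau}-(1-\theta)f_{t-\tau}(z)\Bigr),\qquad \theta\triangleq\ell\bigl(1-\sqrt{1-1/\ell}\bigr).
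\end{equation}
Here $\theta\in(\frac12,1]$ and $2\theta-1=\theta^2/\ell$, and $\theta\le0.6$ if $\ell\ge2$. As in~\cite{cdd}, the steps with $k<\ell$ are Euler steps, $S_k=\Id+h\mu_{kh}$. The restriction $\ell\le N/2$ keeps these in the minority. We write $\wt p$ for the law of $\wt x_0$.

\paragraph{Notation.} The norm of a tensor is its supremum over Euclidean unit vectors. The standard Gaussian density is $\gamma$. The constants $c,C,d_0$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, are absolute unless stated otherwise.

\section{Two Sources of Error}\label{sec:mech}

\subsection{Warmup: the Ornstein-Uhlenbeck process}

Take $f(x)=-x$, $g=\sqrt2$ and $q=\gamma$. Then $\mu_t=0$, so an exact sampler would not move. We have $R_t(x)=(1-\tau\eta)x$, with $\eta=1$ for $\Rg$ and $\eta=(1-e^{-\tau})/\tau$ for $\Rm$. Hence $S_k(x)=(1-h\kappa)x$ for $k\ge\ell$, where
\begin{equation}\label{eq:kappa}
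\kappa\triangleq\theta\eta-(1-\theta)(1-\tau\eta)=(2\theta-1)\eta+(1-\theta)(\eta+\tau\eta-1)\asymp\frac1\ell+\tau,\qquad \kappa\le1 .
\end{equation}
Shrinking a Gaussian by a factor $1-\Theta(\kappa)$ costs about $\kappa\sqrt d$ in total variation. So $\ell$ must be at least of order $\sqrt d$. Since $N=\ell/\tau$, any upper limit on $\tau$ multiplies this cost.

\subsection{Adding a wave}

This subsection is heuristic and is not used in the proofs. Let $f=-x+\nabla\varphi$ and start from the stationary law, so that again $\mu_t=0$. The two terms in~\eqref{eq:step} should cancel, and they fail to for a different reason under each restoration.

With $\Rg$, they evaluate $\nabla\varphi$ at the two points $x$ and $z\approx(1-\tau)x$. This leaves a velocity $\frac\tau2\nabla^2\varphi(x)\,x$, whose divergence has leading term $\frac\tau2\iprod{x,\nabla\Delta\varphi}$. The divergence governs how fast the log-density is distorted. If $\norm{\nabla^3\varphi}\le M$ and $\varphi$ is a sum of univariate functions, then $\norm{\nabla\Delta\varphi}\le M\sqrt d$. A random superposition of plane waves reaches $\norm{\nabla\Delta\varphi}\approx Md$ under the same constraint, up to a logarithm. The error is then about $Md\tau$.

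With $\Rm$, the first term averages $\nabla\varphi$ over the noise in~\eqref{eq:rev}, and the second does not. If $\Delta\varphi=-\varphi/\tau$, averaging removes a constant fraction of $\nabla\varphi$. The leftover velocity has divergence of order $\Delta\varphi$, which for a random wave is about $Md\sqrt\tau$. This is why the better denoiser gives the larger error.

\section{Step Complexity}\label{sec:main}

\subsection{Statement of results}

\begin{assumption}\label{ass}
For parameters $K\ge2$ and $M\ge1$, and all $t,t'\in[0,1]$:
\begin{enumerate}
\item $f_t(x)$ is $K$-Lipschitz in $t$ and in $x$, and $\norm{f_t(0)}\le K$.
\item $g^2$ is $K$-Lipschitz and $0<g\le K$.
\item $s_t$ is $K$-Lipschitz, and $\norm{s_t(x)-s_{t'}(x)}\le K|t-t'|\,(1+\norm x+\norm{s_t(x)})$.
\item $\nabla f_t$ and $\nabla s_t$ are $M$-Lipschitz.
\item $\E\norm{x_1}^2\le Kd$.
\end{enumerate}
\end{assumption}

\begin{remark}
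Parts 1--4 are Assumption 1 of~\cite{cdd} with horizon $1$, H\"older exponent $1$, $L_{\mathsf{high}}=M$, and all other constants at most $K$. In particular their Gr\"onwall factors $\Lambda,\Lambda'$ are bounded in terms of $K$. (Their Part 5 is printed with $\nabla q_t$ in place of $s_t$ on the right. Our hard instances do not need this term.)
\end{remark}

Let $\tau_\star=\tau$ for $\Rg$ and $\tau_\star=\sqrt\tau$ for $\Rm$. Call an instance \emph{nearly Gaussian} if it satisfies Assumption~\ref{ass} with $K=2$ and $g=\sqrt2$, and $\frac12\Id\preceq-\nabla^2\ln q_t\preceq\frac32\Id$ for all $t$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge d_0$, $M\ge1$ and $1\le\ell\le N/2$. For each of the two restorations, there is a nearly Gaussian instance on which
\[
\TV(\wt p,q)\gtrsim\min\Bigl\{1,\ \frac{\sqrt d}{\ell}+\frac{Md\,\tau_\star}{\sqrt{\ln d}}\Bigr\}.
\]
\end{theorem}

\noindent Taking $M$ large shows that without Part 4, no choice of $\ell$ and $N$ guarantees small error, even in dimension $d_0$. The bound is tight up to the logarithm.

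\begin{theorem}[Upper bound]\label{thm:upper}
Let $\cE\triangleq\sqrt d/\ell+Md\,\tau_\star$. There are $c_K,C_K>0$ depending only on $K$ such that, under Assumption~\ref{ass}, $\cE\le c_K$ implies $\KL{\wt p}{q}\le C_K\cE^2$.
\end{theorem}

\begin{corollary}\label{cor:steps}
Fix $K$, let $d\ge d_0$, and let $\epsilon$ be below a small constant. Let $N^\star$ be the least $N$ for which some $\ell\le N/2$ achieves $\KL{\wt p}{q}\le\epsilon$ on all instances satisfying Assumption~\ref{ass}. With constants depending only on $K$,
\[
\frac{Md^{3/2}}{\epsilon\sqrt{\ln d}}\lesssim N^\star\lesssim\frac{Md^{3/2}}{\epsilon}\quad\text{for }\Rg,\qquad
\frac{M^2d^{5/2}}{\epsilon^{3/2}\ln d}\lesssim N^\star\lesssim\frac{M^2d^{5/2}}{\epsilon^{3/2}}\quad\text{for }\Rm .
\]
\end{corollary}

\begin{proof}
Pinsker's inequality and Theorem~\ref{thm:lower} force $\ell\gtrsim\sqrt{d/\epsilon}$ and $\tau_\star\lesssim\sqrt{\epsilon\ln d}/(Md)$. By Theorem~\ref{thm:upper}, suitable $\ell\asymp\sqrt{d/\epsilon}$ and $\tau_\star\asymp\sqrt\epsilon/(Md)$ suffice. Now use $N=\ell/\tau$.
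\end{proof}

The instance in Theorem~\ref{thm:lower} depends on $\ell$ and $N$. The cost stays superlinear when these are tuned to the instance. Call an instance \emph{stationary Langevin} if $f_t=\nabla\ln q$ and $g=\sqrt2$.

\begin{theorem}[One instance for all parameters]\label{thm:fixed}
For every $d\ge d_0$ there is a nearly Gaussian, stationary Langevin instance with $M=1$ such that, for all $1\le\ell\le N/2$,
\[
\TV(\wt p,q)\gtrsim\min\Bigl\{1,\frac{\sqrt d}\ell+\frac{d\,\tau}{\ln^6d}\Bigr\}\ \text{ for }\Rg,\qquad
\TV(\wt p,q)\gtrsim\min\Bigl\{1,\frac{\sqrt d}\ell+\frac{d^{3/2}\tau}{\ln^6d}\Bigr\}\ \text{ for }\Rm .
\]
On this instance, small KL error $\epsilon$ therefore takes $\wt\Omega(d^{3/2}/\epsilon)$ and $\wt\Omega(d^2/\epsilon)$ steps respectively.
\end{theorem}

Next we remove the discretization. A DDIM step follows the probability flow of the forward process started from a point mass at $z$~\cite{gddim}. If $q_{t|t-\tau}(y\mid z)$ is the transition density, the velocity of this flow is
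\begin{equation}\label{eq:ideal}
\mu^\tau_t(x)\triangleq-f_t(x)+\tfrac12g(t)^2\,\nabla_y\ln q_{t|t-\tau}(y\mid z)\Big|_{y=x,\ z=\Rm_t(x)} .
\end{equation}
Let $p^\tau$ be the result of transporting $q_1$ by $\mu^\tau_t$ from time $1$ down to time $\tau$, and by $\mu_t$ from there. For affine $f_t$, the gradient in~\eqref{eq:ideal} is affine in $z$ and its posterior average is $s_t(x)$. Thus $p^\tau=q$ for every $\tau$.

\begin{theorem}[Exact operators]\label{thm:ideal}
Let $d\ge d_0$, $M\ge1$ and $0<\tau\le1/d_0$. There is a nearly Gaussian, stationary Langevin instance with $\TV(p^\tau,q)\gtrsim\min\{1,Md\sqrt{\tau/\ln d}\}$.
\end{theorem}

For comparison, consider the stochastic variant in~\cite[Section 3.3]{cdd} that targets the reverse SDE. It replaces $\xi$ by $\sqrt{1-1/(\ell-1)}\,\xi+\xi'/\sqrt{\ell-1}$ with fresh $\xi'\sim\cN(0,\Id)$. We take its last $\ell-1$ steps to be Euler-Maruyama steps for~\eqref{eq:rev}.

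\begin{proposition}\label{prop:noise}
Suppose $g=\sqrt2$, $\ell\ge2$, and Assumption~\ref{ass} holds without Part 4. The stochastic variant has KL error at most $C_K(d/\ell^2+dh)$ with $\Rg$ and $C_K(d/\ell^2+d\tau)$ with $\Rm$. Hence $O(d/\epsilon)$ and $O((d/\epsilon)^{3/2})$ steps suffice respectively.
\end{proposition}

\subsection{Proof overview}

We first find an eigenfunction $\Phi$ of the Laplacian whose derivatives are nowhere much larger, in operator norm, than at a typical point. We add a small multiple of $\Phi(mx)$ to the Gaussian log-density. On this instance the sampler does two things: it contracts at rate $\kappa$, and it runs gradient ascent on an explicit function $G$ built from $\Phi$. This function is typically $O(1)$ but has gradient of order $m\sqrt d$, so a very small displacement changes its distribution visibly.

The two effects can interfere. At high frequency $m$, the contraction drags the iterate across many oscillations of $G$, and the ascent averages out. We prevent this by making the wave contract at exactly the sampler's rate. The forward drift then needs a correction in order to satisfy the Fokker-Planck equation. Writing the perturbation as a divergence makes this correction explicit and negligible.

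For the upper bound, we regard the KL divergence after one step as a function of the coefficient multiplying the step's error. This function is non-negative and its second derivative is bounded above, which controls its slope. The resulting estimate is quadratic in the error and does not involve the Fisher information of the sampler.

\section{Related Work}

The closest work is~\cite{cdd}. Its KL bound is linear in $1/\ell+\tau$, comes with no lower bound, and covers only $\Rg$. Training methods for non-linear diffusions also rely on transitions over a short lookback~\cite{sgr,bkrzz}.

For linear drifts, stochastic samplers reach KL error $\epsilon$ in $\wt O(d/\epsilon)$ steps~\cite{bddd}, and a deterministic sampler reaches total variation error $\epsilon$ in $\wt O(d/\epsilon)$ steps~\cite{lwcc}. Both results use early stopping and assume no smoothness. With Lipschitz scores and a Langevin corrector, the dimension dependence drops to $\sqrt d$~\cite{ccllls}. Gaussian examples show that DDIM is only first-order accurate~\cite{jlcl}, and our warmup is of this kind. For arbitrary algorithms with approximate scores, the query complexity is $\wt\Theta(\sqrt d)$~\cite{xp,settle}. We know of no earlier superlinear lower bound for a DDIM-type sampler under dimension-free smoothness.

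Several of our tools have precedents. Random waves go back to Berry~\cite{berry}, and Lemma~\ref{lem:wave} is in the tradition of sup-norm bounds for random trigonometric polynomials~\cite{kahane}. The role of the divergence of the velocity error is explicit in~\cite{hhl,ldg}. Expanding KL to second order along a pushforward, as in Lemma~\ref{lem:kl}, is familiar from Stein variational gradient descent~\cite{liu}. Proposition~\ref{prop:noise} is a routine Girsanov argument in the style of~\cite{ccllsz}.

\section{Conclusion}

The guarantee of~\cite{cdd} can be improved to $Md^{3/2}/\epsilon$ steps and, up to $\sqrt{\ln d}$, no further. Beyond linear drifts, both removing the noise and perfecting the denoiser make the restoration-degradation sampler polynomially slower in the worst case.

\paragraph{Limitations and future directions.} Our lower bounds concern the restoration-degradation construction with constant $\ell$ and $h$. They do not apply to every solver of the probability flow ODE: Euler's method with the true score is exact on a stationary Langevin instance. The constant $C_K$ grows exponentially in a power of $K$, like the factor $\Lambda$ of~\cite{cdd}. We do not know whether the logarithmic gap is real, or whether a single instance can force the exponent $5/2$ for all $\ell$ and $N$ at once.

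\appendix

\section{A Flat Random Wave}\label{app:wave}

In Appendices~\ref{app:wave}--\ref{app:ideal} we assume $d\ge d_0$. Let $\beta\triangleq C_1\sqrt{\ln d}$ and $B\triangleq\beta\sqrt d$, for a large constant $C_1$.

\begin{lemma}\label{lem:wave}
For every $m>0$ there is a trigonometric polynomial $\Phi$ on $\R^d$ such that
\[
\Delta\Phi=-d\,\Phi,\qquad \sup_x\norm{\nabla^j\Phi(x)}\le B\quad(0\le j\le5),
\]
and the set $\cG$ of points $x$ satisfying the following has Gaussian measure at least $0.95$:
\begin{gather*}
\norm x\le2\sqrt d,\qquad|\Phi(mx)|\le20,\qquad|\iprod{x,\nabla\Phi(mx)}|\le20\sqrt d,\\
\norm{\nabla\Phi(mx)}\ge\sqrt d/2,\qquad\norm{\nabla^2\Phi(mx)\,x}\ge d/2 .
\end{gather*}
\end{lemma}

\begin{proof}
With independent standard Gaussians $\xi_{\mathbf k},\xi'_{\mathbf k}$, let
\[
\Phi(x)=2^{-d/2}\sum_{\mathbf k\in\{\pm1\}^d}\bigl(\xi_{\mathbf k}\cos\iprod{\mathbf k,x}+\xi'_{\mathbf k}\sin\iprod{\mathbf k,x}\bigr).
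\]
Then $\Delta\Phi=-d\,\Phi$. Fix $j\le5$. By periodicity, it suffices to bound the Gaussian process $Z=\nabla^j\Phi(x)[e_1,\dots,e_j]$ over $x\in[0,2\pi]^d$ and unit vectors $e_n$. For uniform $\mathbf k$, the inequalities of H\"older and Khintchine give $\E Z^2\lesssim1$ and
\[
\E(Z-Z')^2=\E_{\mathbf k}\Bigl|e^{i\iprod{\mathbf k,x}}\prod_n\iprod{\mathbf k,e_n}-e^{i\iprod{\mathbf k,x'}}\prod_n\iprod{\mathbf k,e'_n}\Bigr|^2\lesssim\norm{x-x'}^2+\sum_n\norm{e_n-e_n'}^2 .
\]
In the $L^2$ metric, the index set thus has diameter $O(1)$ and covering numbers $\ln\mathsf N(r)\lesssim d\ln(Cd/r)$. Dudley's inequality~\cite[Theorem 8.1.3]{versh} says $\E\sup Z\lesssim\int_0^\infty\sqrt{\ln\mathsf N(r)}\,\d r$, so by symmetry $\E\sup|Z|\lesssim\sqrt{d\ln d}$. For large $C_1$, all six sup-norm bounds hold together with probability at least $0.9$.

Now fix $x$ with $d/2\le\norm x^2\le2d$. Then $\Phi(mx)\sim\cN(0,1)$ and $\nabla\Phi(mx)\sim\cN(0,\Id)$. The vector $\nabla^2\Phi(mx)x$ is a centered Gaussian with covariance
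\[
\E_{\mathbf k}\bigl[\iprod{\mathbf k,x}^2\mathbf k\mathbf k^\top\bigr]=\norm x^2\Id+2xx^\top-2\operatorname{diag}(x_i^2).
\]
This matrix has trace $d\norm x^2$ and norm at most $3\norm x^2$. So $\norm{\nabla^2\Phi(mx)x}^2$ has mean at least $d^2/2$ and variance $O(d^3)$. Chebyshev's inequality gives $\mathbb P(x\notin\cG)\le3/400+O(1/d)$. Hence $\E\gamma(\cG^c)\le0.01$, and $\gamma(\cG)\ge0.95$ with probability at least $0.8$. Some realization has all the required properties.
\end{proof}

\section{The Hard Instances}\label{app:instance}

Let $\nu\triangleq c_1/\beta^2$. The constant $c_1\in(0,1]$ is chosen in Lemma~\ref{lem:test}, and $d_0$ is chosen afterwards. The constants in the velocity and displacement estimates below do not depend on $c_1$.

An instance has an amplitude $a\ge0$, a frequency $m>0$ and a contraction rate $\omega$, subject to
\begin{equation}\label{eq:adm}
\max\Bigl\{a,\ \frac a{m^2},\ \frac1{m\sqrt d}\Bigr\}\le\nu,\qquad0\le\omega\le\frac2{\sqrt d}.
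\end{equation}
Write $A\triangleq a/m$. Then $A\le\nu$, and $\omega\le\nu$ since $d$ is large. Fix a smooth $\zeta_0:[0,\infty)\to[0,1]$ that equals $1$ on $[0,9]$ and $0$ on $[16,\infty)$, and let $\zeta(x)=\zeta_0(\norm x^2/d)$. With $\Phi$ from Lemma~\ref{lem:wave} and $m_t\triangleq me^{\omega(1-t)}$, define
\[
\chi_t(x)=-\frac a{Bm^2}\cdot\frac{\zeta(x)\Phi(m_tx)}{m_t^2d},\qquad\psi_t=\Delta\chi_t-\iprod{x,\nabla\chi_t},\qquad u_t=-\frac{\nabla\partial_t\chi_t}{1+\psi_t},
\]
\[
w_t^\pm=\nabla\ln(1+\psi_t)\pm u_t,\qquad P_t(x)=\frac AB\nabla\Phi(m_tx).
\]
The instance is
\[
g=\sqrt2,\qquad f_t(x)=-x+w_t^+(x),\qquad q=\gamma\cdot(1+\psi_0).
\]
The functions $\psi_t,u_t,w_t^\pm$ vanish for $\norm x\ge4\sqrt d$. The next lemma shows that $w^\pm_t$ is close to the truncated pure wave $\zeta P_t$.

\begin{lemma}\label{lem:est}
Uniformly in $x$ and $t$, and for $j\le2$,
\begin{gather}
|\psi_t|\lesssim a/m^2,\qquad\norm{\nabla\psi_t}\lesssim A,\qquad|\partial_t\psi_t|\lesssim\omega\sqrt d\,A,\qquad\norm{u_t}\lesssim\omega A,\label{eq:e1}\\
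\norm{\nabla^j(w_t^\pm-\zeta P_t)}\lesssim\nu Am^j,\qquad\norm{\nabla^jw_t^\pm}\lesssim Am^j,\qquad\norm{\partial_tw_t^\pm}\lesssim\omega m\sqrt d\,A,\label{eq:e2}\\
\Delta w_t^\pm=-m^2d\,w_t^\pm+O(\nu Am^2d).\label{eq:e3}
\end{gather}
The instance has marginals $q_t=\gamma\cdot(1+\psi_t)\in[\gamma/2,3\gamma/2]$, and $b_t=-x+w_t^-$, $\mu_t=-u_t$. There is a constant $C_2$ such that it is nearly Gaussian whenever $M\ge\max\{1,C_2am\}$. If $\omega=0$, it is stationary Langevin.
\end{lemma}

\begin{proof}
Say that $F$ has \emph{size} $S$ if $\norm{\nabla^j\partial_t^iF}\lesssim Sm^j(\omega m\sqrt d)^i$ on the ball of radius $4\sqrt d$, for the orders $i,j$ that we need. At most five derivatives ever fall on $\Phi$. Sizes multiply under products. Since $m\sqrt d\ge1$, the operator $\iprod{x,\nabla}$ multiplies size by $m\sqrt d$.

The function $\Phi_t(x)=\Phi(m_tx)$ has size $B$, because $\partial_t\Phi_t=-\omega\iprod{x,\nabla\Phi_t}$. The $j$-th derivatives of $\zeta$ and $\Delta\zeta$ are $O(d^{-j/2})$. So $\zeta$ and $\Delta\zeta$ have size $1$, $\nabla\zeta$ has size $d^{-1/2}$, and $\chi_t$ has size $a/(m^4d)$. Using $\Delta\Phi_t=-m_t^2d\,\Phi_t$, we find that
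\[
\psi_t-\frac a{Bm^2}\zeta\Phi_t\quad\text{has size}\quad\frac a{m^4d}\Bigl(1+\frac m{\sqrt d}+m\sqrt d\Bigr)\lesssim\nu\,\frac a{m^2}.
\]
Thus $\psi_t$ has size $a/m^2\le\nu$, and $\ln(1+\psi_t)-\psi_t$ has size $\nu a/m^2$. Also $u_t$ has size $\omega A/(m\sqrt d)\le\nu\omega A$. Finally,
\[
\nabla\Bigl(\frac a{Bm^2}\zeta\Phi_t\Bigr)=\frac{m_t}m\,\zeta P_t+\frac a{Bm^2}\Phi_t\nabla\zeta,
\]
where $m_t/m=1+O(\nu)$ and the last term has size $A/(m\sqrt d)\le\nu A$. This proves~\eqref{eq:e1} and~\eqref{eq:e2}. For~\eqref{eq:e3}, combine
\[
\Delta(\zeta P_t)=-m_t^2d\,\zeta P_t+O\bigl(A+Am/\sqrt d\bigr)
\]
with $\norm{\Delta(w_t^\pm-\zeta P_t)}\le d\,\norm{\nabla^2(w_t^\pm-\zeta P_t)}$.

Since $\gamma\psi_t=\div(\gamma\nabla\chi_t)$, the function $\pi_t=\gamma\cdot(1+\psi_t)$ is a probability density, and
\[
\partial_t\pi_t=-\div(\pi_tu_t)=-\div(\pi_tf_t)+\Delta\pi_t .
\]
This is the Fokker-Planck equation of the instance, whose drift is Lipschitz, so $q_t=\pi_t$. The formulas for $b_t$ and $\mu_t$ follow, as does $s_t=-x+\frac12(w_t^++w_t^-)$. By~\eqref{eq:e2}, the values, Jacobians and time derivatives of $w_t^\pm$ are $O(\nu)$, and their second derivatives are $O(am)$. Together with $q_1\le3\gamma/2$, this shows that the instance is nearly Gaussian. If $\omega=0$, then $u_t=0$ and $\psi_t$ does not depend on $t$.
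\end{proof}

Define $\bar w_t$ by $R_t(x)=(1-\tau\eta)x+\tau\bar w_t(x)$, with $\eta$ as in~\eqref{eq:kappa}. For $\Rg$ we have $\bar w_t=w_t^-$. The posterior mean instead damps the wave.

\begin{lemma}\label{lem:mean}
Let $\lambda\triangleq m^2d\tau$. For $\Rm$ we have $\norm{\bar w_t}\lesssim A$ and
\[
\bar w_t=\frac{1-e^{-\lambda}}\lambda\,w_t^-+O\bigl(\nu A\min\{1,\lambda\}+\tau A\bigr).
\]
\end{lemma}

\begin{proof}
Let $F(r)=\E\,w^-_{t-r}(Y_r)$. Taking expectations in~\eqref{eq:rev} gives $\bar w_t(x)=\frac1\tau\int_0^\tau e^{r-\tau}F(r)\,\d r$, which is $O(A)$. By It\^o's formula,
\[
F'(r)=\E\bigl[(\Delta w^-+(\nabla w^-)b-\partial_tw^-)_{t-r}(Y_r)\bigr].
\]
The last two terms are $O(Am\sqrt d)=O(\nu Am^2d)$. So~\eqref{eq:e3} gives $F'=-m^2d\,F+O(\nu Am^2d)$. Hence $F(r)=e^{-m^2dr}w_t^-(x)+O(\nu A\min\{1,\lambda\})$ for $r\le\tau$. Integrating proves the claim.
\end{proof}

\section{Lower Bounds for the Discrete Samplers}\label{app:lower}

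\subsection{The velocity of the sampler}

On our instances,~\eqref{eq:step} reads $S_k(x)=(1-h\kappa)x+hv_{kh}(x)$, where
\begin{equation}\label{eq:v}
v_t(x)=(\theta+(1-\theta)\tau)\,\bar w_t(x)-(1-\theta)\,w^+_{t-\tau}(R_t(x)),\qquad\norm{v_t}\lesssim A .
\end{equation}
Define the sampler's contraction rate $\omega_*\in[\kappa,2\kappa]$ by $e^{-\omega_*h}=1-h\kappa$. We analyze the wave in the regime
\begin{equation}\label{eq:regime}
\kappa\sqrt d\le1,\qquad\omega\in\{0,\omega_*\},\qquad m\tau\sqrt d\le\nu,\qquad m(\omega_*-\omega)\sqrt d\le\nu .
\end{equation}
By~\eqref{eq:kappa}, this forces $\ell\ge2$. Define a response $\sigma\le1$ and a test function $G$ by
\begin{align*}
\sigma&=m\tau\sqrt d,&G(x)&=\iprod{x,\nabla\Phi(mx)}/\sqrt d&&\text{for }\Rg,\\
\sigma&=\min\{1,\lambda\},&G(x)&=-\Phi(mx)&&\text{for }\Rm .
\end{align*}
In both cases, Lemma~\ref{lem:wave} and $m\sqrt d\ge\beta^2$ give
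\begin{equation}\label{eq:G}
\norm{\nabla^jG(x)}\lesssim m^jB\Bigl(1+\frac{\norm x}{\sqrt d}\Bigr)\ \ (j=1,2),\qquad |G|\le20\ \text{ and }\ \norm{\nabla G}\ge\frac{m\sqrt d}4\ \text{ on }\cG .
\end{equation}

\begin{lemma}\label{lem:vel}
Under~\eqref{eq:regime}, $\norm{v_t}\lesssim A(\sigma+\kappa)$ everywhere. Moreover, there is $\vartheta\asymp1$, independent of $x$ and $t$, such that for $\norm x\le3\sqrt d$,
\[
v_t(x)=\vartheta\,\frac{A\sigma}{Bm}\,\nabla G\bigl(e^{\omega(1-t)}x\bigr)+O\bigl(A(\nu\sigma+\kappa)\bigr).
\]
\end{lemma}

\begin{proof}
Let $z=R_t(x)$, $y=e^{\omega(1-t)}x$ and $J=w^+_{t-\tau}(z)-w_t^+(x)$. Each of $2\theta-1$, $\tau$ and $\omega$ is $O(\kappa)$, and $w_t^+-w_t^-=2u_t=O(\omega A)$. So~\eqref{eq:v} gives
\[
v_t(x)=\theta\bigl(\bar w_t(x)-w_t^-(x)\bigr)-(1-\theta)J+O(\kappa A).
\]
If $\norm x>10\sqrt d$, both $x$ and $z$ lie outside the support of $w^+$, and $J=0$. Otherwise $\norm{z-x}\lesssim\tau\sqrt d$. By~\eqref{eq:e2}, $\norm J\lesssim Am\tau\sqrt d$ in either case.

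For $\Rg$, the first term vanishes, which gives the global bound. Let $\norm x\le3\sqrt d$, so that $\zeta=1$. Since $z-x=-\tau x+O(\tau A)$, Taylor's theorem and~\eqref{eq:e2} give
\[
J=-\tau\nabla P_t(x)x+O\bigl(\nu A\sigma+\tau mA^2+A\sigma^2+\omega A\sigma\bigr)=-\frac{\tau Am}B\nabla^2\Phi(my)\,y+O(\nu A\sigma).
\]
On the other hand, $\frac{A\sigma}{Bm}\nabla G(y)=\frac{\tau Am}B\nabla^2\Phi(my)\,y+O(\tau A)$. So we may take $\vartheta=1-\theta$.

For $\Rm$, note that $m\tau\sqrt d=\lambda/(m\sqrt d)$ is at most both $\nu\lambda$ and $\nu$. Hence $J=O(\nu A\sigma)$. Lemma~\ref{lem:mean} now gives, everywhere,
\[
v_t=-\theta\Bigl(1-\frac{1-e^{-\lambda}}\lambda\Bigr)w_t^-+O\bigl(A(\nu\sigma+\kappa)\bigr).
\]
The factor in parentheses is $\asymp\sigma$. For $\norm x\le3\sqrt d$ we have $-w_t^-(x)=\frac A{Bm}\nabla G(y)+O(\nu A)$. Both claims follow.
\end{proof}

\subsection{Detecting the displacement}

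\begin{lemma}\label{lem:test}
Let $G$ satisfy~\eqref{eq:G}, let $\sigma,\kappa\in[0,1]$ and $\vartheta\asymp1$, and let $X\sim q_1$. Suppose $\norm{Y-X}\lesssim A(\sigma+\kappa)$ always, and
\[
Y=X+\vartheta\,\frac{A\sigma}{Bm}\nabla G(X)+O\bigl(A(\nu\sigma+\kappa)\bigr)\qquad\text{when }\norm X\le2\sqrt d .
\]
If $c_1$ is small enough in terms of the implied constants, then
\[
\TV(\law(Y),q_1)\ge c\min\{1,\rho\}-C\kappa\sqrt d,\qquad\text{where }\rho\triangleq a\sigma\sqrt d/\beta .
\]
\end{lemma}

\begin{proof}
Let $\norm X\le2\sqrt d$ and expand $G(Y)$ around $X$. The second-order remainder is $O(a^2B(\sigma+\kappa)^2)$, and $a\le\nu$. Therefore
\[
G(Y)-G(X)\ge\vartheta\,\frac{A\sigma}{Bm}\norm{\nabla G(X)}^2-CaB(\nu\sigma+\kappa).
\]
The first term is non-negative, and on $\cG$ it is at least $2\delta$, where $\delta\triangleq\vartheta\rho/32$. Also $aB\nu\sigma=c_1\rho$ and $aB\le\sqrt d$. Choose $c_1$ so that $Cc_1\le\vartheta/32$. Then $G(Y)-G(X)+C\kappa\sqrt d$ is at least $\delta$ on $\cG$, and at least $-\delta$ on the rest of the ball.

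Let $H$ be $G$ clipped to $[-20,60]$. Then $H(Y)-H(X)+C\kappa\sqrt d$ is at least $\min\{\delta,40\}$ on $\cG$, and at least $-2\min\{\delta,40\}$ on the rest of the ball. Outside the ball,~\eqref{eq:G} gives
\[
|H(Y)-H(X)|\lesssim\bigl(\beta^2\min\{1,\rho\}+\kappa\sqrt d\bigr)\norm X/\sqrt d .
\]
Since $q_1\le3\gamma/2$, we have $\mathbb P(X\in\cG)\ge0.9$ and $\E[\norm X/\sqrt d\,;\,\norm X>2\sqrt d]\le e^{-cd}$. Thus
\[
80\,\TV(\law(Y),q_1)\ge\E[H(Y)-H(X)]\ge0.7\min\{\delta,40\}-C\beta^2e^{-cd}\min\{1,\rho\}-C\kappa\sqrt d .
\]
For large $d$, the first term absorbs the second.
\end{proof}

\begin{proposition}\label{prop:tests}
On the instances of Appendix~\ref{app:instance}:
\begin{enumerate}
\item[(a)] If $\omega=0$, then $\TV(\wt p,q)\ge c\min\{1,\kappa\sqrt d\}-C\sup_{t,x}\norm{v_t(x)}$.
\item[(b)] If~\eqref{eq:regime} holds, then $\TV(\wt p,q)\ge c\min\{1,\rho\}-C\kappa\sqrt d$.
\end{enumerate}
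\end{proposition}

\begin{proof}
Let $X=\wt x_N$ and $\alpha=(1-h\kappa)^{N-\ell+1}$. Since $\ell\le N/2$, we have $1-\alpha\asymp\kappa$.

(a) Here $X\sim q$ and the Euler steps do nothing, so $\norm{\wt x_0-\alpha X}\le\sup\norm{v_t}$. The function $H(x)=\arctan(\norm x-\sqrt d)$ is bounded and $1$-Lipschitz. The difference $H(X)-H(\alpha X)$ is always non-negative. It is $\gtrsim\min\{1,\kappa\sqrt d\}$ on the event $|\norm X-\sqrt d|\le2$, which has probability $\gtrsim1$. Comparing $\E H(X)$ with $\E H(\wt x_0)$ proves (a).

(b) For $\ell-1\le k\le N$, undo the contraction by setting $y_k=e^{\omega_*(1-kh)}\wt x_k$. Then $y_N=X$, $y_{\ell-1}=\wt x_{\ell-1}/\alpha$, and
\[
y_{k-1}=y_k+h\,(1+O(\kappa))\,v_{kh}(\wt x_k).
\]
By Lemma~\ref{lem:vel}, $\norm{y_k-X}\lesssim A(\sigma+\kappa)\lesssim\min\{\nu,\nu/m\}$.

Suppose $\norm X\le2\sqrt d$. Then $\norm{\wt x_k}\le\norm{y_k}\le3\sqrt d$. By the last condition in~\eqref{eq:regime}, the point $e^{\omega(1-kh)}\wt x_k$ is within $O(\nu/m)$ of $X$. By~\eqref{eq:G}, the gradient of $G$ there is $\nabla G(X)+O(\nu mB)$. Summing Lemma~\ref{lem:vel} over $k$ shows that $y_{\ell-1}$ satisfies the hypotheses of Lemma~\ref{lem:test}, with $\vartheta$ multiplied by $(N-\ell+1)h\in[\frac12,1]$. The Euler steps move the iterate by at most $\sup\norm{u_t}\lesssim\kappa A$ in total. So $Y=\wt x_0/\alpha$ satisfies the hypotheses too, and
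\[
\TV(\wt p,\law(\alpha X))=\TV(\law(Y),q_1)\ge c\min\{1,\rho\}-C\kappa\sqrt d .
\]

It remains to check that $\TV(\law(\alpha X),q)\lesssim\kappa\sqrt d$. The density of $\alpha X$ is $\gamma_\alpha(x)(1+\psi_1(x/\alpha))$, where $\gamma_\alpha$ is the density of $\cN(0,\alpha^2\Id)$. Pinsker's inequality gives $\TV(\gamma_\alpha,\gamma)\lesssim\kappa\sqrt d$. By~\eqref{eq:e1} and the support of $\psi_t$, we have $|\psi_1(x/\alpha)-\psi_0(x)|\lesssim\kappa\sqrt d\,A$ for all $x$. These two bounds give the claim.
\end{proof}

\subsection{Choosing the parameters}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Proposition~\ref{prop:tests}(a), the instance with $a=\omega=0$ and $m=1$ has error $\gtrsim\min\{1,\kappa\sqrt d\}$. This proves the theorem if $\kappa\sqrt d>1$. Otherwise $\tau\lesssim d^{-1/2}$, and we build a second instance with $\omega=\omega_*$ and
\begin{align*}
m&=d^{-5/8}/\tau,&a&=\min\{M/(C_2m),\ \beta d^{-3/8}\}&&\text{for }\Rg,\\
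m&=\max\{d^{-1/8},(\tau d)^{-1/2}\},&a&=\min\{M/(C_2m),\ \beta d^{-1/2}\}&&\text{for }\Rm .
\end{align*}
In both cases $m\gtrsim d^{-1/8}$. Each of $a$, $a/m^2$, $1/(m\sqrt d)$ and $m\tau\sqrt d$ is $O(\beta d^{-1/8})$, which is below $\nu$ for large $d$. So~\eqref{eq:adm} and~\eqref{eq:regime} hold, and the instance is nearly Gaussian.

We have $\sigma=d^{-1/8}$ in the first case and $\sigma=1$ in the second. For large $d$, both give
\[
\rho=\min\{1,\ Md\,\tau_\star/(C_2\beta)\}.
\]
The larger of the two instances' errors is at least $c\kappa\sqrt d$, and by Proposition~\ref{prop:tests}(b) it is at least $c\rho-C\kappa\sqrt d$. It is therefore $\gtrsim\kappa\sqrt d+\rho$. Finally, $\kappa\gtrsim1/\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Take $\omega=0$, $m=c_3\nu$ and $a=m^3$, for a small constant $c_3$. These do not depend on $\ell$, $N$ or the restoration. They satisfy~\eqref{eq:adm} and $C_2am\le1$, and $A=m^2=o(1)$ as $d\to\infty$. If $\kappa\sqrt d>1$, then Proposition~\ref{prop:tests}(a) and~\eqref{eq:v} give constant error.

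If $\kappa\sqrt d\le1$, then~\eqref{eq:regime} holds for small $c_3$. Since $A\sigma\le\min\{A,\rho\beta/(m\sqrt d)\}$, Lemma~\ref{lem:vel} gives
\[
\sup\norm{v_t}=o\bigl(\min\{1,\rho\}+\kappa\sqrt d\bigr),
\]
uniformly in $\ell$ and $N$. Adding a large constant multiple of (a) to (b) yields $\TV(\wt p,q)\gtrsim\kappa\sqrt d+\min\{1,\rho\}$. For $\Rg$ we have $\rho=m^4d\tau/\beta$. For $\Rm$ we have $\min\{1,\rho\}=\min\{1,m^5d^{3/2}\tau/\beta\}$. Substituting $m\asymp1/\ln d$ completes the proof.
\end{proof}

\section{Exact Restoration and Exact Degradation}\label{app:ideal}

\begin{proof}[Proof of Theorem~\ref{thm:ideal}]
First suppose $\tau\le1/d$. Take $\omega=0$, $m=(\tau d)^{-1/2}\ge1$ and $a=\min\{M/(C_2m),\beta/\sqrt d\}$. Then~\eqref{eq:adm} holds, $\lambda=1$, and $m\tau\sqrt d=\sqrt\tau\le\nu$. Drop the time index and write $w=w^\pm=\nabla\varphi$, where $\varphi=\ln(1+\psi)$.

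Let $q^{\mathsf{OU}}$ be the Ornstein-Uhlenbeck kernel over time $\tau$. Girsanov's theorem and It\^o's formula for $\varphi$ give
\[
q_{t|t-\tau}(y\mid z)=q^{\mathsf{OU}}(y\mid z)\,e^{(\varphi(y)-\varphi(z))/2}\;\E\,e^{-\int_0^\tau Q(Z_r)\,\d r},\qquad Q\triangleq\tfrac12\bigl(\div w-\iprod{x,w}\bigr)+\tfrac14\norm w^2 .
\]
Here $Z$ is the Ornstein-Uhlenbeck bridge from $z$ to $y$:
\[
Z_r=\frac{\sinh(\tau-r)\,z+\sinh(r)\,y}{\sinh\tau}+Z^0_r,\qquad Z^0_r\sim\cN\Bigl(0,\frac{2\sinh r\,\sinh(\tau-r)}{\sinh\tau}\Id\Bigr),
\]
where the process $Z^0$ does not depend on $y$ or $z$. As $Q$ is smooth and compactly supported, we may differentiate under the expectation. At $y=x$ and $z=e^{-\tau}x+\tau\bar w(x)$, this gives
\begin{equation}\label{eq:mutau}
\mu^\tau(x)=-\frac12w(x)+\frac\tau{2\sinh\tau}\,\bar w(x)-\wt\E\int_0^\tau\frac{\sinh r}{\sinh\tau}\,\nabla Q(Z_r)\,\d r ,
\end{equation}
where $\wt\E$ is the expectation tilted by $e^{-\int Q}$.

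By Lemma~\ref{lem:est}, $\tau|Q|\lesssim\tau dmA=a/m^2\le\nu$, so the tilt has density $1+O(\nu)$. Since $w$ is a gradient, $\nabla Q=\frac12\Delta w+O(Am\sqrt d)$. Then~\eqref{eq:e2} and~\eqref{eq:e3} give
\[
\tau\nabla Q=-\tfrac12\zeta P+O(\nu A).
\]
In particular, the $C^1$ field $\mu^\tau$ is $O(A)$ everywhere.

Let $\norm x\le\frac52\sqrt d$ and $r=s\tau$. The mean of $Z_r$ is within $O(\tau\sqrt d)=O(\nu/m)$ of $x$. By Chebyshev's inequality, $\zeta(Z_r)=1$ except with probability $O(\tau)$. Since $\Delta P=-P/\tau$, Gaussian smoothing of variance $v$ multiplies $P$ by $e^{-v/(2\tau)}$. Therefore
\[
\E[(\zeta P)(Z_r)]=e^{-s(1-s)}P(x)+O(\nu A).
\]
Lemma~\ref{lem:mean} gives $\bar w(x)=(1-e^{-1})P(x)+O(\nu A)$. Substituting in~\eqref{eq:mutau}, we get $\mu^\tau(x)=\vartheta P(x)+O(\nu A)$ with
\[
\vartheta=\frac12\Bigl(\int_0^1se^{-s(1-s)}\,\d s-\frac1e\Bigr)\ge\frac12\Bigl(\frac5{12}-\frac1e\Bigr)>0,
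\]
where we used $e^{-u}\ge1-u$.

Run this flow from $X\sim q$ for time $1-\tau$ and call the result $Y$. Since $\mu_t=0$, the law of $Y$ is $p^\tau$. The trajectory moves by $O(A)$, so $P$ changes along it by $O(mA^2)=O(\nu A)$. Lemma~\ref{lem:test} thus applies with $G(x)=\Phi(mx)$, $\sigma=1$ and $\kappa=0$. It gives
\[
\TV(p^\tau,q)\gtrsim\rho=\min\{1,\ Md\sqrt\tau/(C_2\beta)\}.
\]

If $1/d<\tau\le1/d_0$, use this construction in the first $d'=\lfloor1/\tau\rfloor\ge d_0$ coordinates, and the stationary Ornstein-Uhlenbeck process in the others. The flow acts separately on the two blocks. Since $d'\sqrt{\tau/\ln d'}\gtrsim1$, the error is $\gtrsim1$.
\end{proof}

\section{Upper Bounds}\label{app:upper}

In this appendix, constants may depend on $K$.

\subsection{One step}

\begin{lemma}\label{lem:kl}
Let $\pi$ be a density with $K$-Lipschitz score, and let $p$ be a density with finite second moment. Let $T,w:\R^d\to\R^d$ be $C^1$, with $\norm{\nabla T-\Id}\le\frac14$ and $\norm{\nabla w}\le\frac14$. For $0\le\delta\le1$,
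\[
\KL{(T+\delta w)_\#p}\pi\le(1+\delta)\,\KL{T_\#p}\pi+\delta\,\Gamma,\qquad\Gamma\triangleq\E_p\bigl[K\norm w^2+4d\norm{\nabla w}^2\bigr].
\]
\end{lemma}

\begin{proof}
For $|s|\le1$, the map $T_s=T+sw$ is a diffeomorphism with $\norm{(\nabla T_s)^{-1}}\le2$. Let
\[
F(s)\triangleq\KL{(T_s)_\#p}\pi=\E_p\bigl[\ln p-\ln\pi\circ T_s-\ln\det\nabla T_s\bigr].
\]
We may assume $F(0)<\infty$. The integrand differs from its value at $s=0$ by a function of quadratic growth, so $F$ is finite. The second $s$-derivative of the integrand is at most
\[
K\norm w^2+\operatorname{Tr}\bigl[((\nabla T_s)^{-1}\nabla w)^2\bigr]\le K\norm w^2+4d\norm{\nabla w}^2 .
\]
So $F(s)-\Gamma s^2/2$ is concave. Comparing its values at $-1$, $0$ and $\delta$ gives
\[
(1+\delta)F(0)\ge F(\delta)-\Gamma\delta^2/2+\delta\bigl(F(-1)-\Gamma/2\bigr).
\]
The claim follows because $F(-1)\ge0$.
\end{proof}

\subsection{Comparing the sampler with the flow}

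Let $U(x)=1+\norm x/\sqrt d$. Consider $C^1$ fields $F$ with $\norm{\nabla F}\lesssim1$ everywhere. Call such a field \emph{tame} if $\norm F\lesssim\sqrt d\,U$, and \emph{$\delta$-small} if $\norm F+\sqrt d\,\norm{\nabla F}\lesssim\delta U$.

Since $\E s_1(x_1)=0$, we have $\norm{s_1(0)}\le K\E\norm{x_1}\lesssim\sqrt d$. Part 3 of Assumption~\ref{ass} extends this bound to all $s_t(0)$. Hence $f_t$, $g(t)^2s_t$, $\mu_t$ and $b_t$ are tame, and their Jacobians are $O(M)$-Lipschitz.

\begin{lemma}\label{lem:small}
\begin{enumerate}
\item[(a)] If $F$ and $u$ are tame, $\nabla F$ is $O(M)$-Lipschitz and $0\le r\le1$, then $F\circ(\Id+ru)-F$ is $Mdr$-small.
\item[(b)] The fields $\mu_t-\mu_{t'}$ and $b_t-b_{t'}$ are $\sqrt{Md^{3/2}|t-t'|}$-small.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The field has norm $O(r\sqrt d\,U)$. Its Jacobian is $\nabla F(x+ru)-\nabla F(x)+O(r)$, which is both $O(1)$ and $O(Mr\sqrt d\,U)$.

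(b) This is Landau's interpolation argument. Let $D$ be either difference and $\delta=|t-t'|$. By Assumption~\ref{ass}, $\norm D\lesssim\delta\sqrt d\,U$. A difference quotient of length $r\le\sqrt d$ gives $\norm{\nabla D}\lesssim\delta\sqrt d\,U/r+Mr$. Take $r=(\delta\sqrt d/M)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write ``small'' for $\cE$-small. Each of $\sqrt d/\ell$, $Md\tau$ and their geometric mean $\sqrt{Md^{3/2}h}$ is at most $\cE$. Throughout, $t=kh$.

\emph{The flow.} Let $T_k$ be the probability flow map from time $t$ to time $t-h$. By Gr\"onwall's inequality, the flow over a time $r\le h$ has the form $\Id+r\cdot\text{tame}$. Integrating the velocity along it and using Lemma~\ref{lem:small},
\begin{equation}\label{eq:T}
T_k=\Id+h(\mu_t+\text{small}).
\end{equation}

\emph{The sampler.} Write $R_t=\Id+\tau\bar b_t$. We claim that $\bar b_t$ is tame and $\bar b_t-b_t$ is small. For $\Rg$ the difference is zero. For $\Rm$ we have $\bar b_t(x)=\frac1\tau\int_0^\tau\E\,b_{t-r}(Y_r)\,\d r$. Gr\"onwall's inequality for~\eqref{eq:rev} gives $\E\norm{Y_r-x}\lesssim\sqrt{rd}\,U(x)$ and, pathwise, $\norm{\nabla_xY_r-\Id}\lesssim r$. So $\E\,b_{t-r}(Y_r)-b_{t-r}(x)$ has norm $O(\sqrt{\tau d}\,U)$ and Jacobian $O(\min\{1,M\sqrt{\tau d}\,U\})$. It is therefore $Md\sqrt\tau$-small. So is $b_{t-r}-b_t$, by Lemma~\ref{lem:small}(b), and the claim follows.

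By Lemma~\ref{lem:small}(a), $f_{t-\tau}\circ R_t-f_{t-\tau}$ is small. So is $\theta b_t-(1-\theta)f_t-\mu_t=(\theta-\frac12)g(t)^2s_t$. Substituting in~\eqref{eq:step}, for $k\ge\ell$,
\begin{equation}\label{eq:S}
S_k=\Id+h\bigl(\mu_t+(1-\theta)(f_t-f_{t-\tau})+\text{small}\bigr).
\end{equation}
Every step also has the form $\Id+h\cdot\text{tame}$. Hence the law $p_k$ of $\wt x_k$ has a density, and $\E_{p_k}U^2\lesssim1$.

\emph{A change of variables.} The term $f_t-f_{t-\tau}$ need not be small, but it telescopes over $k$. Let $L=1/(M\tau)\ge d$ and $\hat f_t(x)=\zeta_0(\norm x^2/L^2)f_t(x)$, with $\zeta_0$ as in Appendix~\ref{app:instance}. This field is tame and its Jacobian is $O(M)$-Lipschitz. For $\ell-1\le k\le N$ define
\[
\Psi_k\triangleq\Id+(1-\theta)h\sum_{j=k-\ell+1}^k\hat f_{jh}=\Id+\tau\cdot\text{tame}.
\]
Each field $\hat f_{jh}\circ S_k-\hat f_{jh}$ is $Mdh$-small. It is supported on $\norm x\lesssim L$, where its Jacobian is $O(MhL)=O(1/\ell)$. So a sum of $\ell$ such fields is small.

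The field $(f_t-f_{t-\tau})-(\hat f_t-\hat f_{t-\tau})$ is small as well. Indeed, it has norm $O(\tau)$ and Jacobian $O(1)$, and it is supported on $\norm x\ge L$, where $\cE U\ge\sqrt d$.

Since $\Psi_{k-1}-\Psi_k=(1-\theta)h(\hat f_{t-\tau}-\hat f_t)$, these two facts and~\eqref{eq:S} give
\[
\Psi_{k-1}\circ S_k=\Psi_k+h(\mu_t+\text{small})=T_k\circ\Psi_k+h\cdot\text{small}.
\]
The second equality uses~\eqref{eq:T}, Lemma~\ref{lem:small}(a), and the fact that composing a small field with $\Psi_k$ keeps it small.

\emph{Summing the errors.} Let $D_k=\KL{(\Psi_k)_\#p_k}{q_{kh}}$. As $T_k$ is a bijection carrying $q_t$ to $q_{t-h}$, we also have $D_k=\KL{(T_k\circ\Psi_k)_\#p_k}{q_{t-h}}$. Apply Lemma~\ref{lem:kl} with $T=T_k\circ\Psi_k$, with $\delta=Ch$, and with $w$ equal to the last small field divided by $C$. Its hypotheses hold for large $C$ and small $c_K$. We obtain
\[
D_{k-1}\le(1+Ch)D_k+O(h\cE^2)\qquad(\ell\le k\le N).
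\]
The same lemma with $\delta=1$ handles the two ends:
\[
D_N\lesssim d\tau^2,\qquad\KL{p_{\ell-1}}{q_{(\ell-1)h}}\le2D_{\ell-1}+O(d\tau^2).
\]
For the Euler steps,~\eqref{eq:T} gives $S_k=T_k+h\cdot\text{small}$, so $\KL{p_k}{q_{kh}}$ obeys the same recursion as $D_k$. There are $1/h$ steps in all and $d\tau^2\le\cE^2$. Hence $\KL{\wt p}q\lesssim\cE^2$.
\end{proof}

\subsection{The stochastic variant}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
Eliminating $\xi$ gives~\eqref{eq:step} with $\theta$ replaced by $\ell(1-\sqrt{1-2/\ell})=1+O(1/\ell)$, plus the noise $\sqrt{2h}\,\xi'$. The drift of a step is thus $\bar b_t+O(\sqrt d\,U/\ell)$. Here $\bar b_t=b_t$ for $\Rg$, and $\bar b_t=b_t+O(\sqrt{\tau d}\,U)$ for $\Rm$. These bounds on values do not use Part 4 of Assumption~\ref{ass}.

Interpolate each step by a diffusion with frozen drift. Along this process $\E U^2\lesssim1$, and within a step $b$ changes by $O(dh)$ in mean square. By Girsanov's theorem and data processing, $\KL{\wt p}q$ is at most a quarter of the integrated mean squared difference between its drift and that of the reverse SDE started from $q_1$. This is $O(d/\ell^2+dh)$ for $\Rg$ and $O(d/\ell^2+d\tau)$ for $\Rm$. For the step counts, take $\ell\asymp\sqrt{d/\epsilon}$, with $h\asymp\epsilon/d$ or $\tau\asymp\epsilon/d$ respectively.
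\end{proof}

\end{document}
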